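# Sharp bounds for the inactive sets of Tikhonov regularized bang-bang control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two measure conditions are known to yield convergence rates for the Tikhonov regularization of bang-bang control problems. One concerns the adjoint state of the limit problem, the other the inactive sets of the regularized controls. Under standard assumptions they are equivalent for exponents $\kappa>1$. We determine their relation for $\kappa\le 1$. If the adjoint of the control-to-state operator maps continuously into $L^\infty$, the first condition with $\kappa<1$ implies the second with exponent $\kappa(1+\kappa)/2$. We construct elliptic examples which show that this exponent is optimal for every $\kappa\in(0,1)$. For the Poisson equation on convex planar domains, the worst-case exponent is $\kappa\max\{2/3,(1+\kappa)/2\}$. Finally, the second condition with $\kappa=1$ does not imply the first with any exponent, which also answers a question of von Daniels.

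**Keywords:** Tikhonov regularization, bang-bang controls, measure condition, inactive set, lower bounds.

## 1 Introduction

Let $\Omega_U\subset\mathbb R^d$ be a bounded domain, $U:=L^2(\Omega_U)$, and $T:U\to H$ a bounded linear operator into a Hilbert space. For a target $z\in H$, bounds $a\le b$ in $L^\infty(\Omega_U)$, and $\alpha\ge0$, we consider

$$\min_{u\in U,\ a\le u\le b} J_\alpha(u),\qquad J_\alpha(u):=\frac12\|Tu-z\|_H^2+\frac\alpha2\|u\|_U^2. \tag{$\mathbb P_\alpha$}$$

As in [Dan18], we factor $T=SB$ and associate with a solution $\bar u_\alpha$ the state $\bar y_\alpha:=T\bar u_\alpha$ and the adjoint state $\bar p_\alpha:=S^*(\bar y_\alpha-z)$. We assume throughout that

$$\|T^*y\|_{L^\infty(\Omega_U)}\le C\|y\|_H\qquad\forall\, y\in\operatorname{range}(T). \tag{1}$$

**Example 1.** Let $\Omega_U=\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded and convex, and let $H=L^2(\Omega)$. Let $S$ be the inverse of $-\Delta$ with zero Dirichlet data, and let $B$ be multiplication by a bounded weight $\omega>0$. The state equation is $-\Delta y=\omega u$, and (1) holds. For $\omega=1$ we speak of the *Poisson problem*.

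The usual hypothesis for bang-bang solutions of $(\mathbb P_0)$ is the *$\bar p_0$-measure condition*

$$\operatorname{meas}\{|B^*\bar p_0|\le\epsilon\}\le C\epsilon^\kappa\qquad\forall\,\epsilon>0, \tag{2}$$

see [WW11a], [DH12], [WW11b], and, for semilinear equations, [PW18]. Von Daniels [Dan18] introduced the *$\bar p_\alpha$-measure condition*, which bounds the inactive sets:

$$\operatorname{meas}(I_\alpha)\le C\alpha^\kappa\quad\text{for all small }\alpha>0,\qquad I_\alpha:=\{\alpha a<-B^*\bar p_\alpha<\alpha b\}. \tag{3}$$

It controls derivatives of $\bar u_\alpha$ and enters the discretization error estimates of [DaH20]. By [Dan18, Theorem 11.3], condition (2) implies

$$\|\bar u_\alpha-\bar u_0\|_{L^1}\le C\alpha^\kappa,\qquad\|\bar y_\alpha-\bar y_0\|_H\le C\alpha^{(1+\kappa)/2}. \tag{4}$$

Condition (3) gives the same rates if $a\le-\sigma<0<\sigma\le b$ for a constant $\sigma$ [Dan18, Theorem 15].

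For $\kappa\ge1$, (2) implies (3) [Dan18, Lemma 17]. For $\kappa>1$, bounds as just described, and $B^*\bar p_0\ne0$ a.e., the two conditions are equivalent [Dan18, Corollary 18]. The converse theorems which recover (2) from convergence rates also require $\kappa>1$, see [WW13, Theorem 8], [Dan18, Theorem 13], and [PW18, Theorem 5.1]. In [Dan18] it is asked whether the first two extend to $\kappa\le1$.

This remaining range is the natural one for the Poisson problem. If $\Omega$ is smooth and $z$ is bounded, then $\bar p_0$ is Lipschitz and vanishes on $\partial\Omega$, so (2) forces $\kappa\le1$.

The **second section** contains the easy observation that (2) with $\kappa<1$ gives (3) with the smaller exponent $\kappa(1+\kappa)/2$.

Our main result, Theorem 8 in the **third section**, shows that this loss really occurs. For every $\kappa\in(0,1)$ we construct an instance of Example 1 on the unit ball, with constant bounds and a bounded target, which attains the exponent along a sequence $\alpha_n\to0$. For $\kappa\ge1/3$ the instance is a Poisson problem.

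In the **fourth section** we show that the threshold $1/3$ is genuine in two dimensions. Below it, the worst-case exponent for the Poisson problem on convex planar domains is $2\kappa/3$.

The **last section** gives a Poisson problem with smooth data which satisfies (3) with $\kappa=1$ and violates (2) for every $\kappa>0$. Table 1 there compares our results with the known ones.

## 2 First results

We write $v:=\bar u_\alpha-\bar u_0$, $e:=\bar p_\alpha-\bar p_0$, and $C_{ab}:=\max\{\|a\|_\infty,\|b\|_\infty\}$. Open balls are denoted by $D(x,r)$, and $f\asymp g$ means $cg\le f\le Cg$. Constants $c,C>0$ never depend on $\alpha$.

We use the standard optimality conditions [Dan18, Lemmas 3–5]. An admissible $u$ solves $(\mathbb P_0)$ if and only if $u=a$ where $T^*(Tu-z)>0$ and $u=b$ where $T^*(Tu-z)<0$. For $\alpha>0$, it solves $(\mathbb P_\alpha)$ if and only if

$$u=P_{[a,b]}\big(-\alpha^{-1}T^*(Tu-z)\big), \tag{5}$$

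where $P_{[a,b]}$ is the pointwise projection.

**Lemma 2.** *Almost everywhere,*

$$(\alpha\bar u_\alpha+B^*e)\,v\le0. \tag{6}$$

*In Example 1, the adjoint states for two targets $z,z'$ satisfy*

$$\|\bar p_\alpha-\bar p_\alpha'\|_{L^\infty}\le C_S\|z-z'\|_{L^2},\qquad C_S:=2\|S\|_{L^2\to L^\infty}. \tag{7}$$

*Proof.* The optimality conditions give $(\alpha\bar u_\alpha+B^*\bar p_\alpha)v\le0\le(B^*\bar p_0)v$, hence (6). Adding the variational inequalities for the two targets gives $\|\bar y_\alpha-\bar y'_\alpha\|_{L^2}\le\|z-z'\|_{L^2}$, hence (7). ∎

The proof of [Dan18, Lemma 17] yields the following bound when $\kappa<1$.

**Lemma 3.** *If (1) holds and (2) holds with $\kappa\in(0,1]$, then $\operatorname{meas}(I_\alpha)\le C\alpha^{\kappa(1+\kappa)/2}$ for $\alpha\le1$.*

*Proof.* We have

$$I_\alpha\subset\{|B^*\bar p_0|\le C_{ab}\alpha+\|B^*e\|_{L^\infty}\}, \tag{8}$$

and $\|B^*e\|_{L^\infty}\le C\alpha^{(1+\kappa)/2}$ by (1) and (4). ∎

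## 3 Sharpness of the bound

To attain this bound, $e$ must be as large as (4) permits, and it must cancel $\bar p_0$ on a set as large as (2) permits. We obtain the first property from small wells in $\bar p_0$ near the boundary. The cancellation has to be accurate to within $\alpha$, which is much smaller than $e$. We achieve it by prescribing $\bar p_\alpha$ on a small ball and recovering $\bar p_0$ from it.

### 3.1 Problems with a given adjoint state

We consider Example 1 with $d\in\{2,3\}$, an integer $\ell\ge0$, and

$$\Omega=D(0,1),\qquad a=-1,\quad b=1,\qquad\delta(x):=1-|x|,\qquad\omega:=\min\{1,2\delta\}^\ell .$$

Thus $\omega=1$ on $\Omega_-:=D(0,1/2)$, and $\ell=0$ is the Poisson problem.

We generate targets in the usual way, cf. [Trö10, Section 2.9]. For $\varphi\in H^2(\Omega)\cap H_0^1(\Omega)$ with $\varphi\neq0$ a.e., put

$$z_\varphi:=T(-\operatorname{sgn}\varphi)+\Delta\varphi .$$

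For this target, $\bar u_0=-\operatorname{sgn}\varphi$ and $\bar p_0=\varphi$. Moreover, $v$ has the sign of $\varphi$ wherever it is nonzero, and (5) gives

$$e=S^2(\omega v),\qquad v=P_{[0,2]}\big(1-\alpha^{-1}\omega(\varphi+e)\big)\quad\text{on }\{\varphi>0\}. \tag{9}$$

We need bounds for the integral kernel $K$ of $S^2$. Sharper ones are known [GS02], but the following suffice.

**Lemma 4.** *For $d-2<t<2$,*

$$c\,\delta(x)\delta(y)\le K(x,y)\le\frac{C_t\,\delta(x)\delta(y)}{(|x-y|+\delta(x)+\delta(y))^t}. \tag{10}$$

*In particular, there are $c_0,C_0>0$, depending only on $d$, with*

$$c_0\delta(y)\le K(x,y)\le C_0\delta(y)\qquad\forall\,x\in\Omega_-,\ y\in\Omega. \tag{11}$$

*Proof.* Green's function of the ball is

$$G(x,y)=c_d\int_{|x-y|}^{[x,y]}r^{1-d}\,dr,\qquad[x,y]^2:=|x-y|^2+(1-|x|^2)(1-|y|^2).$$

This gives $G(x,y)\ge c\,\delta(x)\delta(y)$, and the lower bound for $K(x,y)=\int_\Omega G(x,\xi)G(\xi,y)\,d\xi$ follows. Since $[x,y]\le|x-y|+2\delta(x)$, we also have

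$$G(x,y)\le C_q\,\delta(x)^q|x-y|^{2-d-q},\qquad0<q\le1.$$

If $|x-y|\ge\delta(y)/2$, then $\delta(x)\le3|x-y|$. In this case we take $q=1$ and use $\int_\Omega|x-\xi|^{1-d}|y-\xi|^{1-d}d\xi\le C_t|x-y|^{-t}$. Otherwise $\delta(x)\asymp\delta(y)$. The choice $q=1-t/2$ then gives $\|G(x,\cdot)\|_{L^2}\le C_t\delta(x)^{1-t/2}$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### 3.2 A limit problem with a large adjoint error

Fix $\lambda$ with

$$\frac1{3+2\ell}\le\lambda<\frac1{1+\ell}, \tag{12}$$

and put

$$\gamma:=\frac{1+\lambda}2,\qquad\theta:=\max\{1,(2+\ell)\lambda\},\qquad s:=d-\theta .$$

Then

$$1\le\theta<1+\frac1{1+\ell},\qquad\theta\le\frac{(2+2\ell)\lambda}{1-\lambda},\qquad d-2<s\le d-1. \tag{13}$$

Choose a compact set $F\subset\partial\Omega$ carrying a measure $\mu$ with $\mu(D(\xi,r))\asymp r^s$ for $\xi\in F$ and $0<r\le1$. For $s=d-1$ take $F=\partial\Omega$. Otherwise take a bi-Lipschitz image of a self-similar Cantor set of dimension $s$ in $\mathbb R^{d-1}$.

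By [Ste70, Chapter VI, Theorem 2], there is a function $\varrho$, smooth outside $F$, with $\varrho\asymp\operatorname{dist}(\cdot,F)$ and $|\nabla^j\varrho|\le C_j\operatorname{dist}(\cdot,F)^{1-j}$. Define

$$\varphi_*(x):=M|x|^2(4|x|^2-1)(1-|x|^2)\varrho(x).$$

Since $\delta\le\operatorname{dist}(\cdot,F)$, we have $\varphi_*\in W^{2,\infty}(\Omega)\cap H^1_0(\Omega)$. This function is negative for $0<|x|<1/2$ and positive for $1/2<|x|<1$. It vanishes quadratically at $0$ and linearly on $\partial\Omega_-$. As $d\ge2$, it follows that

$$\operatorname{meas}\{x\in\Omega_-:|\varphi_*|\le\epsilon\}\le C_*\epsilon/M \tag{14}$$

with $C_*$ independent of $M$. We now fix $M:=4C_0(1+C_0)C_*/c_0$.

Next we insert the wells. Let

$$r_k:=4^{-k},\qquad\beta_k:=r_k^{(2+2\ell)/(1-\lambda)},\qquad\rho_k:=\tfrac18(r_k^s\beta_k^\lambda)^{1/d}.$$

By (13), $\rho_k\le r_k/8$. Let $X_k$ be a maximal $r_k$-separated subset of $F$, so that $\#X_k\asymp r_k^{-s}$. The *wells* of level $k\ge k_0\ge 2$ are the balls

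$$W=D(x_W,r_k/4),\qquad x_W=(1-r_k)\xi,\quad\xi\in X_k.$$

All wells are pairwise disjoint. On a well of level $k$,

$$\tfrac34r_k<\delta<\tfrac54r_k,\qquad\varphi_*\asymp r_k^2,\qquad|\nabla\varphi_*|\le Cr_k.$$

Since $\beta_kr_k^{-\ell}=o(r_k^2)$, we can choose $k_0$ such that $\varphi_*\ge\beta_kr_k^{-\ell}$ there.

Let $h(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. We set $\varphi_0:=\varphi_*$ outside the wells. On a well $W$ of level $k$ we set

$$\varphi_0:=(1-h_W)\beta_kr_k^{-\ell}+h_W\varphi_*,\qquad h_W(x):=h\big(8(|x-x_W|-\rho_k)/r_k\big).$$

From $|h'(t)|\le6t_+$ we get $|\nabla^jh_W|\le Cr_k^{-j}$ for $j=1,2$. The modifications therefore have uniformly bounded second derivatives, and they vanish with their gradients on $\partial W$. Hence $\varphi_0\in W^{2,\infty}(\Omega)\cap H_0^1(\Omega)$. It has the same sign as $\varphi_*$, and

$$\omega\varphi_0\ge c\max\big\{\beta_k,\ r_k^\ell(|x-x_W|-\rho_k)_+^2\big\}\quad\text{on }W. \tag{15}$$

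Let $E_k$ be the union of the cores $D(x_W,\rho_k)$ of level $k$. Then

$$\operatorname{meas}(E_k)\asymp r_k^{-s}\rho_k^d\asymp\beta_k^\lambda,\qquad\omega\varphi_0\le3^\ell\beta_k\quad\text{on }E_k. \tag{16}$$

We will later modify $\varphi_0$ near the origin. Call $\varphi\in W^{2,\infty}(\Omega)$ a *modification* of $\varphi_0$ if there is a compact, possibly empty, set $\Sigma\subset\Omega_-\setminus\{0\}$ such that $\varphi=\varphi_0$ outside $\Sigma$ and $\varphi<0$ on $\Sigma$.

**Lemma 5.** *For every modification $\varphi$, the problem with target $z_\varphi$ satisfies (2) with exponent $\lambda$.*

*Proof.* Since $|\varphi|$ has a positive lower bound on $\Sigma$, it suffices to treat $\varphi_0$ and $\epsilon\le1$. Put $\tau:=\epsilon^{1/(2+\ell)}$, so that $\tau^\theta\le\epsilon^\lambda$. We split the set $\{|\omega\varphi_0|\le\epsilon\}$ into three parts.

The part in $\{|x|\le3/4\}$ has measure at most $C\epsilon$.

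Consider next the points with $|x|>3/4$ outside the wells. There $\omega\varphi_0\ge c\,\delta^{1+\ell}\operatorname{dist}(\cdot,F)$. Covering $F$ by $Ct^{-s}$ balls of radius $t$ shows that

$$\operatorname{meas}\{x\in\Omega:\operatorname{dist}(x,F)\le t,\ \delta(x)\le t'\}\le Ct^{\theta-1}t'.$$

Thus the points with $\operatorname{dist}(x,F)\le\tau$ contribute at most $C\tau^\theta$. Those with $2^{i-1}\tau<\operatorname{dist}(x,F)\le2^i\tau$ satisfy $\delta\le C2^{-i/(1+\ell)}\tau$ and contribute at most $C\tau^\theta2^{i(\theta-1-1/(1+\ell))}$. By (13), the sum over $i\ge1$ is at most $C\tau^\theta$.

Finally, the wells with $r_k\le\tau$ have total measure at most $C\tau^\theta$. By (15), the other wells contribute at most

$$C\sum_{\beta_k\le C\epsilon}r_k^{-s}\rho_k^d+C\sum_{r_k>\tau}r_k^{-s}(\epsilon r_k^{-\ell})^{d/2}\le C\epsilon^\lambda+C\tau^\theta.\qquad∎$$

**Lemma 6.** *There is $c_1>0$ with the following property. For every modification $\varphi$ there is $C_\varphi$ such that, for the target $z_\varphi$ and all sufficiently small $\alpha$,*

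$$c_1\alpha^\gamma\le e\le C_\varphi\alpha^\gamma\quad\text{on }\Omega_- .$$

*Proof.* The upper bound follows from Lemma 5 and (4). So does the fact that

$$m:=\int_\Omega\delta\,\omega\,v_+\to0\quad\text{as }\alpha\to0.$$

*Step 1.* We claim that

$$S^2\chi_{E_k}\le Cr_k\operatorname{meas}(E_k)\,\delta\quad\text{in }\Omega. \tag{17}$$

Fix $t\in(d-2,s)$. If $y$ lies in the core belonging to $\xi\in X_k$ and $\xi'\in D(\xi,r_k/2)$, then $|x-\xi'|\le3(|x-y|+\delta(y))$ for all $x\in\Omega$. The balls $D(\xi,r_k/2)$ are disjoint, and each has $\mu$-measure at least $cr_k^s$. Hence (10) gives

$$S^2\chi_{E_k}(x)\le C\delta(x)\,r_k\,\rho_k^d\,r_k^{-s}\int_F|x-\xi'|^{-t}\,d\mu(\xi').$$

The integral is bounded uniformly in $x$ because $t<s$. With (16), this proves (17).

*Step 2.* Let $k$ be minimal with $3^\ell\beta_k\le\alpha/2$. For small $\alpha$ we have $k\ge k_0$ and $\beta_k\asymp\alpha$. By (9), (16), and $K\ge0$,

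$$v\ge\tfrac12-\alpha^{-1}\omega\,S^2(\omega v_+)\quad\text{on }E_k.$$

We integrate over $E_k$ and use the symmetry of $S^2$ and (17):

$$\tfrac12\operatorname{meas}(E_k)\le Cr_k^{-1-\ell}m+C\alpha^{-1}r_k^{1+\ell}\operatorname{meas}(E_k)\,m .$$

Since $r_k^{2+2\ell}\operatorname{meas}(E_k)\asymp\beta_k\asymp\alpha$, the second term is at most a constant times the first. Therefore

$$m\ge c\,r_k^{1+\ell}\operatorname{meas}(E_k)\ge c\,\alpha^\gamma,$$

with $c$ independent of $\varphi$. As $\gamma<1$, we have $m\ge\alpha$ for small $\alpha$.

*Step 3.* The negative part $v_-$ vanishes outside $\Omega_-$. By (11),

$$c_0m-C_0\|v_-\|_{L^1}\le e\le C_0m\quad\text{on }\Omega_- .$$

Where $v_-\ne0$, formula (5) gives $\varphi+e>-\alpha$, and so $|\varphi|\le(1+C_0)m$. For small $\alpha$ this excludes $\Sigma$. By (14) and the choice of $M$,

$$\|v_-\|_{L^1}\le\frac{2C_*(1+C_0)m}{M}=\frac{c_0m}{2C_0}.$$

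Thus $e\ge c_0m/2$ on $\Omega_-$, and Step 2 gives the claim. ∎

### 3.3 Large inactive sets

Fix $\kappa\in(0,\lambda]$. For $\alpha>0$ put $R:=\alpha^{\kappa\gamma/d}$. Let $D_1,D_2,D_3$ be the balls with center $(4R,0,\dots,0)$ and radii $R,2R,3R$.

**Lemma 7.** *There are $c,C>0$ such that, for every modification $\varphi$ and all sufficiently small $\alpha$, there is a function $\psi$ with compact support in $D_3$ and the following properties.*

1. *$\|\psi\|_{W^{2,\infty}}\le C$, and $\varphi+\psi\le-c\alpha^\gamma$ on $D_3$. In particular, $\varphi+\psi$ is again a modification.*
2. *For the target $z_{\varphi+\psi}$ and this value of $\alpha$, we have $\sup_{D_1}|\bar p_\alpha|<\alpha$.*

*Proof.* For small $\alpha$, the set $\overline{D_3}$ lies in $\Omega_-\setminus\Sigma$, and $-\varphi=-\varphi_*\asymp R^2$ on it. Since $\kappa<1\le d/2$, we have $\alpha\le\alpha^\gamma=o(R^2)$. For $i=1,2$ choose $\zeta_i\in C_c^\infty(D_{i+1})$ with $0\le\zeta_i\le1$, $\zeta_i=1$ on $D_i$, and $|\nabla^j\zeta_i|\le CR^{-j}$ for $j=1,2$.

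Put $g:=\eta\zeta_1$ with $0<\eta<1$. Let $\hat u$ and $\hat p$ be the optimal control and adjoint state of $(\mathbb P_\alpha)$ for the auxiliary target $z_\varphi+Tg$. Then

$$\hat p=S\big(T(\hat u-g)-z_\varphi\big),\qquad\hat e:=\hat p-\varphi=S^2\big(\omega(\hat u-g+\operatorname{sgn}\varphi)\big).$$

The argument of $S^2$ is bounded by $3$, so $\|\hat e\|_{C^2(\bar\Omega)}\le C$ by elliptic regularity. By Lemma 6 and (7), we can fix $\eta$, depending on $\alpha$, so small that

$$\tfrac12c_1\alpha^\gamma\le\hat e\le2C_\varphi\alpha^\gamma\quad\text{on }\Omega_- .$$

For small $\alpha$ it follows that $-CR^2\le\hat p\le-\alpha$ on $D_3$. In particular, $\hat u=1$ there. Since $|\nabla^2\hat p|\le C$ on $D_3$, interpolation gives $|\nabla\hat p|\le CR$ on $D_3$. The constants in these bounds for $\hat p$ do not depend on $\varphi$.

Define

$$\psi:=-\zeta_2\big(\hat p+\alpha(1-g)\big).$$

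The bounds just obtained give $\|\psi\|_{W^{2,\infty}}\le C$. On $D_3$,

$$\varphi+\psi=(1-\zeta_2)\varphi-\zeta_2\big(\hat e+\alpha(1-g)\big)\le-c\alpha^\gamma .$$

This proves the first assertion.

As $\varphi+\psi$ and $\varphi$ have the same sign, $z_{\varphi+\psi}=z_\varphi+\Delta\psi$. For this target, the adjoint state of the control $u:=\hat u-g$ is

$$p=S(Tu-z_{\varphi+\psi})=\hat p+\psi=(1-\zeta_2)\hat p-\zeta_2\,\alpha(1-g).$$

We check that $u=P_{[-1,1]}(-\omega p/\alpha)$. Outside $D_3$ we have $(u,p)=(\hat u,\hat p)$. On $D_3\setminus D_2$ we have $u=1$ and $p\le-\alpha$. On $D_2$ we have $u=1-g=-p/\alpha$. By (5), $u$ is the optimal control. Finally, $|p|=(1-\eta)\alpha$ on $D_1$. ∎

A gliding hump argument now produces a single target which works for infinitely many $\alpha$.

**Theorem 8.** *Consider the setting of Section 3.1 with $d\in\{2,3\}$. Let $\ell$ and $\lambda$ satisfy (12), and let $0<\kappa\le\lambda$. Then there are $z\in L^\infty(\Omega)$, $c>0$, and $\alpha_n\to0$ such that (2) holds with exponent $\kappa$ and*

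$$\operatorname{meas}(I_{\alpha_n})\ge c\,\alpha_n^{\kappa(1+\lambda)/2}\qquad\forall\,n.$$

*Proof.* Starting from $\varphi_0$, we define $\varphi_n:=\varphi_{n-1}+\psi_n$ by applying Lemma 7 to $\varphi_{n-1}$ with a parameter $\alpha_n$. Denote the corresponding balls by $D_i^n$. Put

$$\epsilon_n:=\alpha_n-\sup_{D_1^n}|\bar p_{\alpha_n}|>0,$$

where the adjoint state belongs to the target $z_{\varphi_n}$. For $n\ge2$ we choose $\alpha_n\le\alpha_{n-1}/2$ so small that $D_3^n$ is disjoint from the earlier balls and

$$C_S\|\Delta\psi_n\|_{L^2}\le2^{-n}\min_{j<n}\epsilon_j .$$

This is possible because $\|\Delta\psi_n\|_{L^2}\le C\operatorname{meas}(D_3^n)^{1/2}$.

The series $\varphi:=\varphi_0+\sum_n\psi_n$ converges in $H^2(\Omega)$. Its sum has the sign of $\varphi_0$ and lies in $W^{2,\infty}(\Omega)$, because the supports are disjoint. Thus $z:=z_\varphi$ is bounded.

We have $z-z_{\varphi_j}=\sum_{n>j}\Delta\psi_n$. By (7), passing from $z_{\varphi_j}$ to $z$ changes $\bar p_{\alpha_j}$ by at most $\epsilon_j/2$. Hence $D_1^j\subset I_{\alpha_j}$ for the target $z$. Since $\operatorname{meas}(D_1^j)\asymp\alpha_j^{\kappa\gamma}$, this is the asserted lower bound.

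It remains to verify (2). The set $\{|\omega\varphi|\le\epsilon\}$ meets $D_3^n$ only if $c\alpha_n^\gamma\le\epsilon$. For $\epsilon\le1$, Lemma 5 applied to $\varphi_0$ therefore gives

$$\operatorname{meas}\{|\omega\varphi|\le\epsilon\}\le C\epsilon^\lambda+C\sum_{c\alpha_n^\gamma\le\epsilon}\alpha_n^{\kappa\gamma}\le C\epsilon^\kappa .\qquad∎$$

**Corollary 9.** *For every $\kappa\in(0,1)$, the exponent $\kappa(1+\kappa)/2$ in Lemma 3 is optimal. For $1/3\le\kappa<1$, it is optimal already for the Poisson problem on the unit ball in two and three dimensions.*

*Proof.* Take $\lambda=\kappa$. Choose $\ell$ with $1/(2+\ell)\le\kappa<1/(1+\ell)$ for the first assertion, and $\ell=0$ for the second. ∎

We add two comments on these examples.

First, they satisfy (4) but violate (3) with the same $\kappa$. So (3) is not necessary for the rates. By [Dan18, Corollary 16], the rates do bound the measure of the set where $\bar u_\alpha$ keeps a fixed distance from the control bounds. Theorem 8 shows that this distance cannot be dropped.

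Second, the derivative bound $\|\nabla\bar u_\alpha\|_{L^q}\le C\alpha^{\kappa/q-1}$, derived from (3) in [Dan18, Lemma 19], can survive the failure of (3). For the Poisson problem with constant bounds $a<0<b$, formula (5) gives

$$\alpha\|\nabla\bar u_\alpha\|_{L^2}^2=(z-\bar y_\alpha,\bar u_\alpha)\le C.$$

Hölder's inequality on $I_\alpha$ and Lemma 3 then yield that bound for $1\le q\le2$ from (2) with $\kappa\le1$.

## 4 A refined bound for the planar Poisson problem

For $\ell=0$ and $\kappa<1/3$, Theorem 8 only reaches the exponent $2\kappa/3$. To show that this is exact in the plane, we prove that the adjoint error is always $O(\alpha^{2/3})$. The general theory gives $o(\sqrt\alpha)$, see [Dan18, Theorem 6].

Let $\Omega\subset\mathbb R^2$ be bounded and convex, and let $\omega=1$. After scaling $z,a,b$, we may assume $C_{ab}\le1$. Until the last step of the proof of Theorem 12, we also assume that $\partial\Omega$ is smooth. Then $e\in W^{4,q}(\Omega)$ for all $q<\infty$. With $Z:=\{x\in\bar\Omega:|e(x)|\le\alpha\}$, inequality (6) gives

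$$\Delta^2e=v,\qquad|v|\le2,\qquad ev\le2\alpha\chi_Z,\qquad e=\Delta e=0\ \text{ on }\partial\Omega. \tag{18}$$

We use the function

$$\mathcal M:=|\nabla e|^2-e\Delta e,$$

which goes back to Miranda's maximum principle for planar biharmonic functions [Mir48], see also [Pay76].

**Lemma 10.** *We have $\|\Delta e\|_{L^\infty}\le C_1\alpha^{1/3}$, where $C_1$ depends only on $\operatorname{meas}(\Omega)$.*

*Proof.* By (18), $\|\Delta e\|_{L^2}^2=\int_\Omega ev\le2\alpha\operatorname{meas}(\Omega)$. Extend $\Delta e$ by zero and fix $x_0$. The continuous function $|\Delta e|+|x-x_0|^2/2$ is subharmonic where $\Delta e\ne0$, and it satisfies the mean value inequality at the zeros of $\Delta e$. It is therefore subharmonic in $\mathbb R^2$. Averaging over $D(x_0,\rho)$ gives

$$|\Delta e(x_0)|\le C\alpha^{1/2}/\rho+\rho^2/4.$$

Take $\rho=\alpha^{1/6}$. ∎

The next lemma controls $\nabla e$ by $\mathcal M$ without any regularity of $Z$. For gradient bounds for the biharmonic Dirichlet problem in general domains, compare [MM14].

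**Lemma 11.** *Let $L>0$ satisfy $L^2\ge4C_1\alpha^{4/3}$ and $\mathcal M\le L^2$ in $\Omega$. Then $|\nabla e|\le CL$ in $\Omega$, with an absolute constant $C$.*

*Proof.* By Lemma 10, $\alpha|\Delta e|\le L^2/4$. Hence $|\nabla e|^2\le2L^2$ on $Z$. Outside $Z$, the function $f:=|e|-\alpha$ satisfies

$$f>0,\qquad\Delta^2f\le0,\qquad|\nabla f|^2-f\Delta f\le2L^2.$$

We may assume $\Omega\setminus Z\neq\emptyset$. Put $N:=\sup_{\Omega\setminus Z}f/\operatorname{dist}(\cdot,Z)$, which is finite because $e$ is Lipschitz. Note that $\partial\Omega\subset Z$.

*Step 1: $N\le CL$.* Put $\tau:=2L^2/N^2$ and assume $\tau<1$. Choose $x_1\in\Omega\setminus Z$ with $f(x_1)\ge(1-\tau)N\rho$, where $\rho=\operatorname{dist}(x_1,Z)=|x_1-x_0|$ and $x_0\in Z$. After a rigid motion, $x_0=0$ and $x_1=\rho\xi_1$ with $\xi_1=(1,0)$. On $D(\xi_1,1)$, the function $g(\xi):=f(\rho\xi)/(N\rho)$ satisfies

$$0<g\le|\xi|,\qquad g(\xi_1)\ge1-\tau,\qquad\Delta^2g\le0,\qquad\Delta\log g\ge-\tau/g^2 .$$

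Let $\eta:=g/|\xi|\le1$ and $D:=D(\xi_1,1/2)$. Since $\log|\xi|$ is harmonic,

$$\Delta(\eta^2)\ge2\eta^2\Delta\log g\ge-8\tau\quad\text{on }D.$$

So the mean of $\eta^2$ over $D$ is at least $(1-\tau)^2-\tau/4$. It follows that $\||\xi|-g\|_{L^1(D)}\le C\tau$.

Fix a nonzero $\zeta\in C_c^\infty(D)$ with $\zeta\ge0$. From $\Delta^2|\xi|=|\xi|^{-3}$ we get

$$0\ge\int_D g\,\Delta^2\zeta\ge\int_D\zeta|\xi|^{-3}-C\tau .$$

Thus $\tau$ is bounded below by a positive absolute constant.

*Step 2: $|\nabla f|\le CN$.* Let $x_1\in\Omega\setminus Z$ be arbitrary and $\rho:=\operatorname{dist}(x_1,Z)$. On the unit disc, $g(\xi):=f(x_1+\rho\xi)/(N\rho)$ satisfies $0<g\le2$ and $\Delta^2g\le0$. Testing with a cutoff function gives $\|\Delta^2g\|_{L^1(D(0,1/2))}\le C$.

Let $\Gamma=(8\pi)^{-1}|\xi|^2\log|\xi|$ be the fundamental solution of $\Delta^2$. Let $\zeta\in C_c^\infty(D(0,1/2))$ equal one near $0$. Then $\Delta^2(\zeta\partial_i\Gamma)$ is the sum of the $i$th derivative of the Dirac measure and a fixed smooth function. Since $\zeta\partial_i\Gamma$ is bounded, pairing with $g$ gives $|\nabla g(0)|\le C$. ∎

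**Theorem 12.** *For the Poisson problem on a bounded convex domain $\Omega\subset\mathbb R^2$, there is $C=C(\Omega)$ such that for all $z\in L^2(\Omega)$ and all $\alpha>0$,*

$$\|\bar p_\alpha-\bar p_0\|_{W^{1,\infty}(\Omega)}\le C\,C_{ab}\,\alpha^{2/3}.$$

*Proof.* By Lemma 11, it suffices to show that $L^2:=\max\mathcal M\le C\alpha^{4/3}$. We may assume $L^2\ge4C_1\alpha^{4/3}$, so that $|e|+|\nabla e|\le CL$. We use Stampacchia's truncation method. For $L^2/2\le k<L^2$ put

$$w:=(\mathcal M-k)_+,\qquad A_k:=\{\mathcal M>k\},\qquad X:=\int_\Omega\big(L|\nabla w|+w|\Delta e|\big).$$

*Step 1: the energy of $w$.* Direct computation gives

$$\Delta\mathcal M=Q-ev,\qquad Q:=2|\nabla^2e|^2-(\Delta e)^2,$$

and $Q\ge0$ in two dimensions. Let $\nu$ be the outer normal and $c_\partial\ge0$ the curvature of $\partial\Omega$. The boundary conditions give $e_{\nu\nu}=-c_\partial e_\nu$, hence $\partial_\nu\mathcal M=-2c_\partial e_\nu^2$. Testing with $w$ and using (18), we obtain

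$$\mathcal E:=\int_\Omega\big(|\nabla w|^2+wQ\big)+2\int_{\partial\Omega}c_\partial we_\nu^2\le2\alpha\int_Zw .$$

On $Z\cap A_k$ we have $|\nabla e|^2\ge L^2/4$. With $\tilde e:=P_{[-\alpha,\alpha]}(e)$,

$$\frac{L^2}4\int_Zw\le\int_\Omega w\nabla\tilde e\cdot\nabla e=-\int_\Omega\tilde e\,(\nabla w\cdot\nabla e+w\Delta e)\le C\alpha X.$$

Consequently,

$$\mathcal E\le C\alpha^2L^{-2}X. \tag{19}$$

*Step 2: the full Hessian.* The field $Y:=\Delta e\,\nabla e-\nabla^2e\,\nabla e$ satisfies

$$|\nabla^2e|^2=Q+\operatorname{div}Y,\qquad|Y|\le CL|\nabla^2e|,\qquad Y\cdot\nu=c_\partial e_\nu^2\ \text{ on }\partial\Omega.$$

We multiply the first identity by $w^2$ and integrate by parts. Since $w\le L^2$,

$$\int_\Omega w^2|\nabla^2e|^2\le L^2\mathcal E+CL\int_\Omega w|\nabla^2e||\nabla w| .$$

Young's inequality gives $\int_\Omega w^2|\nabla^2e|^2\le CL^2\mathcal E$. By the Cauchy–Schwarz inequality, $X^2\le CL^2\mathcal E\operatorname{meas}(A_k)$. Together with (19), this yields

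$$X\le C\alpha^2\operatorname{meas}(A_k). \tag{20}$$

*Step 3: the maximum of $\mathcal M$.* Another integration by parts gives

$$\frac{L^2}2\int_\Omega w\le\int_\Omega w\mathcal M=-\int_\Omega e\,(\nabla w\cdot\nabla e+2w\Delta e)\le CLX .$$

Hence $\|w\|_{W^{1,1}}\le CX/L$. By the embedding $W^{1,1}(\Omega)\hookrightarrow L^2(\Omega)$ and (20),

$$\Psi(k):=\int_\Omega(\mathcal M-k)_+\le\Lambda\operatorname{meas}(A_k)^{3/2},\qquad\Lambda:=C\alpha^2/L.$$

On $(L^2/2,L^2)$, the function $\Psi$ is positive and Lipschitz, with $\Psi'(k)=-\operatorname{meas}(A_k)$ a.e. Thus $-(\Psi^{1/3})'\ge\frac13\Lambda^{-2/3}$. Integration gives

$$\tfrac16L^2\Lambda^{-2/3}\le\Psi(L^2/2)^{1/3}\le\Lambda^{1/3}\operatorname{meas}(\Omega)^{1/2}.$$

This is $L^3\le C\alpha^2$, as required.

*Step 4: general convex domains.* Exhaust $\Omega$ by smooth convex domains $\Omega_j$ containing a fixed disc. The constants above depend only on bounds for the diameter and the Sobolev constant, so they are uniform in $j$.

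Let $S_j$ be the solution operator on $\Omega_j$, extended by zero. If $f_j\rightharpoonup f$ in $L^2(\Omega)$, then $S_jf_j\rightharpoonup Sf$ in $H_0^1(\Omega)$. By compactness, $S_j\to S$ in the operator norm on $L^2(\Omega)$. The cost functionals therefore converge uniformly on the admissible set.

For $\alpha\ge0$ and admissible $u$ we have $J_\alpha(u)-J_\alpha(\bar u_\alpha)\ge\frac12\|Su-\bar y_\alpha\|_{L^2}^2$. So the optimal states and adjoint states for $S_j$ converge in $L^2$ to those for $S$. The uniform Lipschitz bound passes to the limit. ∎

**Corollary 13.** *Consider the Poisson problem on a bounded convex planar domain, and let (2) hold with $\kappa\in(0,1)$. Then*

$$\operatorname{meas}(I_\alpha)\le C\alpha^{\kappa\max\{2/3,\,(1+\kappa)/2\}}\qquad(0<\alpha\le1).$$

*For each such $\kappa$, there is a problem of this kind on the unit disc, with bounds $\pm1$ and a bounded target, for which the reverse inequality holds with a positive constant along a sequence $\alpha_n\to0$.*

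*Proof.* For the upper bound, combine (8) and Theorem 12 with Lemma 3. For the lower bound, apply Theorem 8 with $\ell=0$ and $\lambda=\max\{\kappa,1/3\}$. ∎

For the Poisson problem on the three-dimensional ball with $\kappa<1/3$, Lemma 3 and Theorem 8 place the worst-case exponent in $[\kappa(1+\kappa)/2,\,2\kappa/3]$. We have not determined it.

## 5 The converse implication

It remains to ask what (3) says about $\bar p_0$ when $\kappa\le1$. In the following example, a quadratic zero of $\bar p_0$ near the boundary keeps a flat zero at the center out of the inactive sets.

**Theorem 14.** *For the Poisson problem on the unit disc with bounds $\pm1$, there is a target $z\in C^\infty(\bar\Omega)$ such that $\bar p_0>0$ a.e. and, for all $q\in[1,\infty)$ and all small $\alpha$,*

$$\operatorname{meas}(I_\alpha)+\|\bar u_\alpha-\bar u_0\|_{L^q}^q+\|\bar y_\alpha-\bar y_0\|_{L^2}+\|\bar p_\alpha-\bar p_0\|_{L^\infty}\le C\alpha,$$

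*whereas $\operatorname{meas}\{|\bar p_0|\le\epsilon\}\ge c/|\log\epsilon|$ for small $\epsilon$.*

*Proof.* We use the notation of Section 3.1 with $d=2$ and $\ell=0$. By (10) with $t=1/2$, we have $K(x,y)\le C_2\delta(x)^{1/2}\delta(y)$. Choose $r\in(0,1/4)$ with $C_2(2r)^{1/2}\le c_0/4$. Put $x_1:=(1-r,0)$, $\eta:=c_0r/8$, and

$$\varphi(x):=\eta\,(1-|x|^2)\,|x-x_1|^2\exp(-|x|^{-2}).$$

Then $\bar u_0=-1$, the target $z_\varphi$ is smooth, and $\bar p_0=\varphi$ has the stated sublevel sets. Moreover, $v\ge0$. With $m:=\int_\Omega\delta v$ we have

$$0\le e\le C_2\delta^{1/2}m\quad\text{in }\Omega,\qquad e\ge c_0m\quad\text{in }\Omega_- .$$

Let $\alpha\le\eta r^2$ and suppose that $c_0m<\alpha$. On the disc $D(x_1,\sqrt{\alpha/(4\eta)})$ we then have $r/2\le\delta\le2r$, $\varphi\le\alpha/4$, and $e\le\alpha/4$. By (9), $v\ge1/2$ there. Hence

$$m\ge\frac r4\cdot\frac{\pi\alpha}{4\eta}=\frac{\pi\alpha}{2c_0},$$

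a contradiction.

Thus $\bar p_\alpha\ge e\ge\alpha$ on $\Omega_-$, and $I_\alpha\subset\{|x|\ge1/2,\ \varphi<\alpha\}$. This set is contained in the union of a disc of radius $C\sqrt\alpha$ about $x_1$ and a boundary strip of width $C\alpha$. So $\operatorname{meas}(I_\alpha)\le C\alpha$.

Since $\bar p_\alpha\ge0$, formula (9) gives $0\le v\le\chi_{I_\alpha}$. The remaining estimates follow from $\|e\|_{L^\infty}\le C_2\|v\|_{L^1}$ and $\|\bar y_\alpha-\bar y_0\|_{L^2}^2=(e,v)$. ∎

For every $\kappa\le1$, this example has the convergence rates assumed in [Dan18, Theorem 13] and [WW13, Theorem 8], taken on the whole domain, but it violates (2). Neither theorem therefore extends to any $\kappa\le1$, which answers the question in [Dan18]. The example does satisfy the mixed source-measure condition [Dan18, Assumption 7], with the source condition imposed on $\Omega_-$. It says nothing about the necessity of that weaker assumption.

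| implication | range and setting | exponent in [Dan18] | optimal exponent here |
|---|---|---|---|
| (2) ⇒ (3) | $\kappa\ge1$ | $\kappa$ | – |
| (2) ⇒ (3) | $\kappa<1$, general $T$ | – | $\kappa(1+\kappa)/2$, Corollary 9 |
| (2) ⇒ (3) | $\kappa<1$, Poisson, convex planar domains | – | $\kappa\max\{2/3,(1+\kappa)/2\}$, Corollary 13 |
| (3) ⇒ (2) | $\kappa>1$ | $\kappa$ | – |
| (3) ⇒ (2) | $\kappa\le1$ | – | no positive exponent, Theorem 14 |

*Table 1: The exponent obtained in one measure condition if the other holds with exponent $\kappa$. All rows assume (1). The last two also assume $B^*\bar p_0\ne0$ a.e. and $a\le-\sigma<0<\sigma\le b$.*

## References

[DaH20] N. von Daniels, M. Hinze. Variational discretization of a control-constrained parabolic bang-bang optimal control problem. *J. Comput. Math.* 38 (2020). arXiv:1707.01454.

[Dan18] N. von Daniels. Tikhonov regularization of control-constrained optimal control problems. *Comput. Optim. Appl.* 70 (2018). Numbering as in arXiv:1704.05797, version of December 2017.

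[DH12] K. Deckelnick, M. Hinze. A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.* 51 (2012), 931–939.

[GS02] H.-C. Grunau, G. Sweers. Sharp estimates for iterated Green functions. *Proc. Roy. Soc. Edinburgh Sect. A* 132 (2002), 91–120.

[Mir48] C. Miranda. Formule di maggiorazione e teorema di esistenza per le funzioni biarmoniche di due variabili. *Giorn. Mat. Battaglini* 78 (1948/49), 97–118.

[MM14] S. Mayboroda, V. Maz'ya. Regularity of solutions to the polyharmonic equation in general domains. *Invent. Math.* 196 (2014), 1–68.

[Pay76] L. E. Payne. Some remarks on maximum principles. *J. Analyse Math.* 30 (1976), 421–433.

[PW18] F. Pörner, D. Wachsmuth. Tikhonov regularization of optimal control problems governed by semi-linear partial differential equations. *Math. Control Relat. Fields* 8 (2018). arXiv:1705.01427.

[Ste70] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

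[Trö10] F. Tröltzsch. *Optimal Control of Partial Differential Equations.* American Mathematical Society, 2010.

[WW11a] G. Wachsmuth, D. Wachsmuth. Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM Control Optim. Calc. Var.* 17 (2011), 858–886.

[WW11b] D. Wachsmuth, G. Wachsmuth. Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints. *Control Cybernet.* 40 (2011), 1125–1158.

[WW13] D. Wachsmuth, G. Wachsmuth. Necessary conditions for convergence rates of regularizations of optimal control problems. In: *System Modeling and Optimization*, IFIP AICT 391, Springer, 2013, 145–154.
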